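# Exact Recovery and Order-Optimal Stability of Iterative Reweighted ℓ₂/ℓ₁ Minimization for Long Blocks and Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iterative reweighted ℓ₂/ℓ₁ minimization solves a sequence of convex programs, each weighted by the solution of the preceding one. The guarantees of Zeinalkhani and Banihashemi cover one such program, weighted by the unknown signal. We analyze the whole iteration for a fixed real signal and a Gaussian sensing matrix. The block length $d$ must exceed an absolute constant, and the regularization parameter must start sufficiently large and fall by at most 10% per iteration. A signal of length $N$ whose non-zero blocks contain $K$ entries is then recovered exactly, with high probability, from $M\ge K+Ne^{-c_0d}$ measurements. If $d$ is at least a constant times the logarithm of the number of blocks, $M=K$ suffices. For approximately block sparse signals, we bound the error in terms of the profile of block norms, with the regularization parameter held above a level set by the tail. For logarithmically long blocks and $M\le N/7$, no decoder improves this bound by more than a constant factor in the worst case over signals of comparable profile.**

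***Index Terms*—Block sparsity, compressed sensing, Gaussian comparison inequalities, iterative reweighted ℓ₂/ℓ₁ minimization.**

## I. Introduction

Compressed sensing seeks to reconstruct a signal $\bar{\mathbf x}\in\mathbb R^N$ from $M<N$ linear measurements $\mathbf y=\mathbf A\bar{\mathbf x}$. In the block sparse model, $\bar{\mathbf x}$ consists of $L$ blocks $\bar{\mathbf u}_1,\dots,\bar{\mathbf u}_L$ of length $d$, of which $P$ are non-zero. Even when these blocks are identified in advance, their $K=Pd$ entries require $M\ge K$ measurements. The corresponding asymptotic rate $K/N$ is the Wu–Verdú limit [2].

The usual convex decoder is ℓ₂/ℓ₁ minimization [3]. For Gaussian matrices and long blocks, its threshold for a fixed signal tends to $M/N=2K/N-(K/N)^2$ [4], [5], which is nearly twice the limit when $K\ll N$. Zeinalkhani and Banihashemi [1] adapted the reweighting scheme of Candès, Wakin and Boyd [6] to blocks. Their algorithm IR$^{(1)}$-ℓ₂/ℓ₁ starts from $\hat{\mathbf x}^{(0)}=\mathbf 0$ and computes

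$$\hat{\mathbf x}^{(j)}\in\arg\min_{\mathbf x}\ \sum_{i=1}^L\frac{\|\mathbf u_i\|}{\rho_j+\|\hat{\mathbf u}^{(j-1)}_i\|}\quad\text{s.t. }\mathbf A\mathbf x=\mathbf y. \tag{1}$$

In their simulations, the required number of measurements approaches $K$ as $d$ grows. Their theorems do not explain this. Those theorems use weights computed from $\bar{\mathbf x}$ itself and, for the untruncated program (1), assume a null space property under which the first iteration already succeeds.

Other analyses of reweighting include error bounds under the restricted isometry property [7] and a strict improvement of the ℓ₁ threshold by a two-step scheme for random amplitudes [8]. Exact asymptotics are available for reweighted least squares when each iteration receives fresh data [9]. None of these results brings (1) close to $K$ measurements.

For independent Gaussian entries and unknown amplitudes, the closest earlier result concerns approximate message passing (AMP). Donoho, Johnstone and Montanari [5] showed through state evolution that AMP with James–Stein shrinkage has threshold at most $K/N+2/d$. In that framework $M-K$ is proportional to $N$, and success means a small mean squared error per coordinate as $N\to\infty$. For fixed $d$ and $M/N\to0$, AMP with any blockwise denoiser does no better to first order than ℓ₂/ℓ₁ minimization [10]. Spatial coupling attains the Wu–Verdú limit with a specially designed matrix and a known signal distribution [11].

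Here, we follow the iterates of (1) from the first to the last, with the same Gaussian matrix used throughout. There are absolute constants $c_0,d_0>0$ for which our results hold under the condition

$$d\ge d_0,\qquad K\le M<N,\qquad M-K+d\ \ge\ Ne^{-c_0d}. \tag{2}$$

We also require $\rho_1$ to be at least twice the largest block norm, and $0.9\rho_j\le\rho_{j+1}\le\rho_j$. For a fixed signal, the following hold with high probability.

1. If the signal is ideally block sparse and $\rho_j\to0$, the iteration recovers it exactly in finitely many steps (Theorem 3). The overhead $2N/d$ of [5] is replaced by $Ne^{-c_0d}$, and by zero when $d\ge c_0^{-1}\log L$.
2. If the signal has a small tail, the error of each iterate is proportional to $\rho_j$, down to an explicit level (Theorem 4). When $M-K\ge\max\{d,2Ne^{-c_0d}\}$, a tail of ℓ₂/ℓ₁ norm $\delta$ leads to an error of at most $C\delta M/(M-K)$, provided $\rho_j$ stops at a level determined by $\delta$. If also $M\le N/3$, arbitrary bounded measurement noise is allowed (Corollary 1).
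3. If $d\ge C\log L$ and $M\le N/7$, the bound of Theorem 4 is optimal up to a constant among all decoders, profile by profile (Theorem 5).

Unlike the guarantees of [1], these are probabilistic statements about a fixed signal. This is unavoidable near $M=K$, since recovering all $P$-block sparse signals with one matrix requires $M\ge\min\{2K,N\}$.

Our main tool is Gordon's comparison inequality [12], used through exponential moments as in the lifting method of Stojnic [13]. For convex cones, related moment identities are given in [14]. We apply the inequality to both the null space and the row space of $\mathbf A$. Orthogonality of these spaces then forces each iterate to be close to a soft-thresholded vector. Such descriptions are familiar for a single convex program [5], [15]. The version needed here holds simultaneously for all weights that the iteration can produce, and remains accurate at $M=K$.

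Section II fixes the notation, and Section III states the earlier results that we compare with or use. Section IV contains the analysis, and Section V concludes.

## II. Basic Notations and Definitions

All vectors are real. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\mathbf x\|_{2,1}=\sum_i\|\mathbf u_i\|$, $a_+=\max\{a,0\}$, and $\mathcal N(\mathbf A)$ for the null space. The letters $C,c$ denote positive absolute constants that may change from line to line. We put
$$m=M/d,\qquad \Lambda=1+m-P.$$

*Definition 1:* A signal is *$P$-block sparse* if it has at most $P$ non-zero blocks. It is *approximately $P$-block sparse with parameter $\delta$* if the norms of all but its $P$ largest blocks sum to at most $\delta$.

Let $x_i=\|\bar{\mathbf u}_i\|$. Fix a set $S$ of $P\ge1$ block indices, with complement $T$. After relabeling, $S=\{1,\dots,P\}$ and $x_1\ge\dots\ge x_P$. For $i\in S$, choose a unit vector $\mathbf s_i$ with $\bar{\mathbf u}_i=x_i\mathbf s_i$. For $\rho>0$, define

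$$z_i=\frac{\rho}{\rho+x_i}\ \ (i\in S),\qquad \mu(\rho)=\sum_{i\in S}z_i^2,\qquad \nu(\rho)=m-P+\mu(\rho). \tag{3}$$

Thus $\nu$ counts, in units of blocks, the spare measurements and the blocks of $S$ that are still unresolved at scale $\rho$. It is non-decreasing, is at most $m$, and satisfies $\nu(\rho/\beta)\ge\nu(\rho)/\beta^2$ for $\beta\ge1$.

*Definition 2:* The *reduced form* $v$ of $\mathbf v\in\mathbb R^N$ is defined blockwise. For $i\in S$, it is $v_i=(v_i^\perp,v_i^\parallel)\in\mathbb R^2$, where $v_i^\parallel=\langle\mathbf v_i,\mathbf s_i\rangle$ and $v_i^\perp=\|\mathbf v_i-v_i^\parallel\mathbf s_i\|$. For $i\in T$, it is $v_i=\|\mathbf v_i\|$.

Reduction preserves block norms, does not increase distances, and does not decrease inner products.

## III. Block Sparse Compressed Sensing Background

The next statement is the case of Theorems 3 and 4 of [1] that corresponds to (1).

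*Theorem 1:* [1] Suppose that, for some $\bar\gamma<1$, all sets $J$ with $|J|\le P$ and all non-zero $\mathbf h\in\mathcal N(\mathbf A)$ satisfy
$$\sum_{i\in J}\|\mathbf h_i\|<\bar\gamma\sum_{i\notin J}\|\mathbf h_i\|. \tag{4}$$
Let $\bar{\mathbf x}$ be approximately $P$-block sparse with parameter $\delta$, with $x_1\ge\dots\ge x_L$. If $\hat{\mathbf x}$ minimizes $\sum_i\|\mathbf u_i\|/(\rho+x_i)$ subject to $\mathbf A\mathbf x=\mathbf A\bar{\mathbf x}$, then
$$\|\hat{\mathbf x}-\bar{\mathbf x}\|_{2,1}\le\frac{2(1+\bar\gamma)(\rho+x_{P+1})}{\rho(1-\Omega)}\,\delta,\qquad \Omega=\bar\gamma\,\frac{\rho+x_{P+1}}{\rho+x_P}.$$

When $M<N$, condition (4) forces $M\ge2K$. We will use the following result in its place.

*Theorem 2:* [12] Let $\mathcal K$ be a non-empty compact set of unit vectors in $\mathbb R^N$. Let $\mathbf B\in\mathbb R^{n\times N}$, $\mathbf g\in\mathbb R^N$, $\mathbf g'\in\mathbb R^n$ and $\gamma\in\mathbb R$ have independent standard Gaussian entries. Then $\min_{\mathbf u\in\mathcal K}\|\mathbf B\mathbf u\|+\gamma$ stochastically dominates $\|\mathbf g'\|-\max_{\mathbf u\in\mathcal K}\langle\mathbf g,\mathbf u\rangle$.

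We also use three standard facts.

- A 1-Lipschitz function of a standard Gaussian vector exceeds its median by $s$ with probability at most $e^{-s^2/2}$.
- A standard Gaussian $n\times n'$ matrix with $n\le n'$ has least singular value at least $\sqrt{n'}-\sqrt n-s$, except with probability $e^{-s^2/2}$ [16].
- The projection of a standard Gaussian vector in $\mathbb R^P$ onto the cone of non-decreasing sequences has expected squared norm $\sum_{k\le P}1/k$ [17].

## IV. Iterative Reweighted ℓ₂/ℓ₁ Minimization With Data-Dependent Weights

### A. The Algorithm and the Constants

The entries of $\mathbf A$ are independent $N(0,1/M)$ variables. We run (1), taking any minimizer at each step, with parameters satisfying

$$\rho_1\ge2\max_{i\in S}x_i,\qquad 0.9\,\rho_j\le\rho_{j+1}\le\rho_j. \tag{5}$$

The parameters may depend on the data. For a fixed signal, $\rho_1=4\|\mathbf A\bar{\mathbf x}\|$ is large enough except with probability $e^{-cM}$.

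The proofs use $\eta=10^{-3}$ and three small absolute constants, chosen in this order:

- $\mu_0\le1/4$, fixed in Lemma 4;
- $\varepsilon$, small in terms of $\mu_0$;
- $\xi\le\min\{\mu_0,\varepsilon,1/12\}$, small in terms of both.

The constants $c_0,d_0$ are chosen last. In the proofs of Lemmas 3 and 4, $C$ and $c$ do not depend on $\varepsilon$ or $\xi$. In Lemma 4 they do not depend on $\mu_0$ either. Put
$$b=\xi/4,\qquad\lambda=(1+b)^{-1/2},\qquad\kappa=b^{-1}\log(1+b)\in[1/2,1].$$

### B. Inequalities for the Null Space and the Row Space

The usual escape bound has an error that grows with $P$, which is too large when $M=K$. In the next lemma, a set $F$ of coordinates cancels exactly against the same number of constraints.

*Lemma 1:* Let $\mathbf g\sim N(\mathbf 0,\mathbf I_N/d)$, and let $\mathcal G$ be a compact set with $\Pr\{\operatorname{dist}(\mathbf g,\mathcal G)\le\xi\sqrt\Lambda/4\}\ge1/2$. Fix a set $F$ of coordinates and a uniformly random subspace $\mathcal V$ of codimension $n$, where $1\le n<N$. Except with probability $Ce^{-\xi^2d\Lambda/10}$, every $\mathbf v\in\mathcal V$ with $\|\mathbf v\|^2=n/d$ admits $\mathbf G\in\mathcal G$ such that

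$$(1-\xi)\big(\|\mathbf v_F-\mathbf G_F\|^2+\|\mathbf v_{F^c}\|^2\big)-2\lambda\langle\mathbf G_{F^c},\mathbf v_{F^c}\rangle+\kappa\,\frac{n-|F|}{d}\le\xi\Lambda. \tag{6}$$

*Proof:* Let $\mathcal K$ be the compact set of $\mathbf v$ with $\|\mathbf v\|^2=n/d$ for which the left side of (6) is at least $\xi\Lambda$ for all $\mathbf G\in\mathcal G$. We may assume it is non-empty. Let $p=\Pr\{\mathcal V\cap\mathcal K\ne\emptyset\}$.

Realize $\mathcal V$ as $\mathcal N(\mathbf B)$. Apply Theorem 2 to $\sqrt{d/n}\,\mathcal K$ and the decreasing function $r\mapsto e^{-sr}$, with $s=b\lambda\sqrt n$. Writing $\chi_n$ for the norm of a standard Gaussian vector in $\mathbb R^n$, we get
$$p\,e^{s^2/2}\le\mathbb Ee^{-s\chi_n}\cdot\mathbb E\exp\Big(b\lambda d\max_{\mathbf v\in\mathcal K}\langle\mathbf g,\mathbf v\rangle\Big).$$
Let $a=1-\lambda^2=b\lambda^2$. Rescaling the variable by $\lambda$ in the density of $\chi_n$, and then using Gaussian concentration, gives
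$$\mathbb Ee^{-s\chi_n}=\lambda^ne^{-an/2}\,\mathbb Ee^{a(\chi_n-\sqrt n)^2/2}\le C\lambda^ne^{-an/2}.$$
Note that $s^2+an=bn=bd\|\mathbf v\|^2$ on $\mathcal K$. In the remaining expectation, substitute $\mathbf g_F/\lambda$ for $\mathbf g_F$. This introduces the factor $\lambda^{-|F|}e^{-bd\|\mathbf g_F\|^2/2}$, so
$$p\le C\,\mathbb E\exp\Big(-\frac{bd}2\min_{\mathbf v\in\mathcal K}\Big[\|\mathbf v_F-\mathbf g_F\|^2+\|\mathbf v_{F^c}\|^2-2\lambda\langle\mathbf g_{F^c},\mathbf v_{F^c}\rangle+\kappa\frac{n-|F|}d\Big]\Big).$$

Let $D=\operatorname{dist}(\mathbf g,\mathcal G)$, attained at $\mathbf G$. By the inequality $2rr'\le\xi r^2+r'^2/\xi$, the bracket is at least the left side of (6) minus $D^2/\xi$. Hence $p\le Ce^{-\xi^2d\Lambda/8}\,\mathbb Ee^{dD^2/8}$.

With $D_0=\xi\sqrt\Lambda/4$, we have $D^2\le2D_0^2+2(D-D_0)_+^2$. Concentration gives $\mathbb Ee^{d(D-D_0)_+^2/4}\le2$. Therefore $p\le Ce^{-7\xi^2d\Lambda/64}$. ∎

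From now on, $\mathcal G$ is the set of vectors whose reduced forms satisfy $|G_i^\perp-1|\le\xi$ and $|G_i^\parallel|\le\xi$ on $S$, $|G_i-1|\le\xi$ on $T$, and

$$\Big|\sum_{i\in S}\zeta_iG_i^\parallel\Big|\le\xi\sqrt\Lambda\,\|\zeta\|\quad\text{for every non-decreasing }\zeta\in\mathbb R^P. \tag{7}$$

We use the same name for the set of these reduced forms.

*Lemma 2:* Under (2), there is an event $\mathcal E$ of probability at least $1-Ce^{-c(M-K+d)}$ on which $\mathbf A$ has rank $M$ and the following hold.

(a) Let $\mathbf h\in\mathcal N(\mathbf A)$ be non-zero, and put $\tau=\|\mathbf h\|/\sqrt m$ and $H=h/\tau$. There is $G\in\mathcal G$ such that, with
$$U=H_S-G_S,\qquad R^2=\|U\|^2+\|H_T\|^2,\qquad Y=\sum_{i\in T}H_i,$$
we have
$$(1-\xi)R^2+\kappa(m-P)\le2(1+\xi)Y+\xi\Lambda. \tag{8}$$

(b) Let $\mathbf q\ne\mathbf 0$ be in the row space of $\mathbf A$, and put $\theta=\sqrt{L-m}/\|\mathbf q\|$. There is $G'\in\mathcal G$ such that, with
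$$V=\theta q_T-G'_T,\qquad W^2=\theta^2\|q_S\|^2+\|V\|^2,$$
we have
$$(1-\xi)W^2-\kappa(m-P)\le2\lambda\theta\langle G'_S,q_S\rangle+\xi\Lambda. \tag{9}$$

The event depends on the signal only through the ordered set $S$ and the directions $\mathbf s_i$.

*Proof:* We first verify the hypothesis of Lemma 1. Form $\mathbf G$ from $\mathbf g$ by replacing each block that violates its blockwise constraint with a unit vector, chosen orthogonal to $\mathbf s_i$ if $i\in S$. For large $d_0$, a block is replaced with probability at most $Ce^{-c\xi^2d}$. By the Cauchy–Schwarz inequality and $L\le\Lambda e^{c_0d}$,
$$\mathbb E\|\mathbf g-\mathbf G\|^2\le C\Lambda e^{c_0d-c\xi^2d/2}.$$

Let $\Psi$ be the supremum of $|\langle\zeta,g^\parallel\rangle|$ over non-decreasing unit vectors $\zeta$. Since $\log P\le c_0d+\Lambda$, the third fact of Section III gives
$$\mathbb E\Psi^2\le2(1+\log P)/d\le2(c_0+2/d)\Lambda.$$
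Take $c_0$ small and $d_0$ large. By Markov's inequality, with probability at least $1/2$ both $\|\mathbf g-\mathbf G\|\le\xi\sqrt\Lambda/4$ and $\Psi\le\xi\sqrt\Lambda/2$. In that case $\mathbf G\in\mathcal G$.

Now apply Lemma 1 to the null space, with $n=M$ and $F$ the coordinates of $S$. Apply it also to the row space, with $n=N-M$ and $F$ the coordinates of $T$. Passing to reduced forms gives (8) and (9). ∎

### C. Analysis of One Iteration

Throughout this subsection, $\mathcal E$ holds and $\mathbf y=\mathbf A\bar{\mathbf x}$. We divide all signals by the current parameter, so that $\rho=1$. Let $a_i$ be the block norms of the previous estimate and $w_i=1/(1+a_i)$ the weights. Let $\hat{\mathbf x}$ be the new estimate, with block norms $t_i$. A block is *active* if $t_i>0$.

Optimality provides a vector $\mathbf q$ in the row space with $\|\mathbf q_i\|\le w_i$ for all $i$, and $\mathbf q_i=w_i\hat{\mathbf u}_i/t_i$ on active blocks. We may take $\mathbf q\ne\mathbf 0$: this is automatic unless $\hat{\mathbf x}=\mathbf 0$, and then any sufficiently small vector in the row space will do.

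Let $\mathbf h=\hat{\mathbf x}-\bar{\mathbf x}$. When $\mathbf h\neq\mathbf 0$, we use the notation of Lemma 2, and put
$$Z=\sum_{i\in S}q_i^\perp,\qquad X=\frac1\tau\sum_{i\in T}x_i.$$
We record three observations.

First, $\langle\mathbf h,\mathbf q\rangle=0$. For $i\in S$, the component of $\mathbf h_i$ orthogonal to $\mathbf s_i$ is a non-negative multiple of that of $\mathbf q_i$. Hence $\langle\mathbf h_i,\mathbf q_i\rangle=\tau\langle H_i,q_i\rangle$. For $i\in T$, we have $\langle\mathbf h_i,\mathbf q_i\rangle\ge t_iq_i-x_iq_i$, $t_iq_i=t_iw_i$ and $t_i\ge\tau H_i-x_i$. It follows that

$$\langle H_S,q_S\rangle+\sum_{i\in T}q_iH_i\le\frac2\tau\sum_{i\in T}q_ix_i, \tag{10a}$$
$$\langle H_S,q_S\rangle+\sum_{i\in T}w_iH_i\le2X. \tag{10b}$$

Second, for $\tilde G\in\mathcal G$, $\vartheta>0$ and non-decreasing $\zeta$, the definition of $\mathcal G$ gives

$$\vartheta\,|\langle\tilde G_S,q_S\rangle-Z|\le\xi\big(\vartheta Z+\sqrt\Lambda\|\zeta\|+\|\vartheta q^\parallel-\zeta\|_1\big). \tag{11}$$

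Third, suppose $\|U_i\|\le1/4$. Then $H_i^\perp\ge2/3$ and $|H_i^\parallel|\le1/3$. The reduced form of $\hat{\mathbf u}_i$ is $(\tau H_i^\perp,\,x_i+\tau H_i^\parallel)$, so block $i$ is active and $q_i^\parallel\ge-q_i^\perp/2$. Consequently,

$$\|q_i\|=w_i,\qquad0\le w_i-q_i^\parallel\le2q_i^\perp. \tag{12}$$

*Definition 3:* An index $i\in S$ is *regular* if
$$\sqrt{x_i^2+4/9}\ \le\ 1+a_i\ \le\ x_i+2. \tag{13}$$
An estimate is *admissible at level $\rho$* if, after division by $\rho$, at most $\varepsilon\nu$ indices of $S$ are irregular and
$$\sum_{i\in T}(a_i-1/4)_+^2\le\varepsilon\nu. \tag{14}$$

For a regular index, $|a_i-x_i|\le1$. Hence $z_i/2\le w_i\le2z_i$ and $|w_i-z_i|\le w_iz_i$.

*Lemma 3:* Suppose that the previous estimate is admissible at level $1$, that $\nu=\nu(1)\ge\mu_0$, and that
$$\sum_{i\in T}(x_i+x_i^2)\le\xi^3\nu. \tag{15}$$
Then $\|\mathbf h\|\le\sqrt m$ and $\|\mathbf h\|_{2,1}\le Cm$. Moreover, $\hat{\mathbf x}$ is admissible at every level $1/\beta$ with $1\le\beta\le10/9$.

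*Proof:* Outline: We first bound the terms of (8). Combining (8), (9) and (10a) then shows that the new estimate is approximately a soft-thresholded vector. We bound the two parameters $\theta$ and $\tau$ of this description, and finally check admissibility.

At the new level, the normalized quantities are $x_i'=\beta x_i$, $a_i'=\beta t_i$ and $\nu'\ge0.81\nu$. If $\mathbf h=\mathbf 0$, the conclusion follows from (15), so assume $\mathbf h\ne\mathbf 0$. We have $1\le\Lambda\le C\nu$ and $\|q_S\|^2\le\|w_S\|^2\le5\nu$. For $i\in T$, put $f_i=(4/5-w_i)_+$. Since $f_i\le\frac{16}{25}(a_i-1/4)_+$, we have $\|f\|\le\frac{16}{25}\sqrt{\varepsilon\nu}$.

*Step 1: Preliminary bounds.* We claim that, for all $\tilde G\in\mathcal G$ and $\vartheta>0$,

$$\vartheta\,|\langle\tilde G_S,q_S\rangle-Z|\le C\xi\big(\vartheta Z+\vartheta^2\|q_S\|^2+R^2+\nu\big). \tag{16}$$

Use (11) with $\zeta_i=\min\{1,\vartheta z_i\}$, which is non-decreasing. If $i$ is regular and $\|U_i\|\le1/4$, then (12) gives $\zeta_i\le2\vartheta\|q_i\|$ and
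$$|\vartheta q_i^\parallel-\zeta_i|\le2\vartheta q_i^\perp+\vartheta w_iz_i+(\vartheta z_i-1)_+\le2\vartheta q_i^\perp+2\vartheta^2\|q_i\|^2+z_i^2.$$
There are at most $\varepsilon\nu+16R^2$ other indices. For each of them, $\zeta_i\le1$ and $|\vartheta q_i^\parallel-\zeta_i|\le2+\vartheta^2\|q_i\|^2$. Summing, and using $\sqrt\Lambda\|\zeta\|\le\Lambda+\|\zeta\|^2$, proves (16).

Since $w_i\ge4/5-f_i$ on $T$, (10b) gives

$$\tfrac45Y+\langle U,q_S\rangle+\langle G_S,q_S\rangle\le\|f\|R+2X. \tag{17}$$

By (16) with $\vartheta=1$, this implies $Y+Z\le C(\sqrt\nu R+\xi R^2+\nu+X)$. Also, (8) gives $R^2\le3Y+2\xi\Lambda$. Together these yield

$$R^2+Y+Z\le C(\nu+X). \tag{18}$$

We will show that $\tau\le1$. This gives $\|\mathbf h\|\le\sqrt m$ and, by (15) and (18),
$$\|\mathbf h\|_{2,1}\le\tau(2P+\sqrt PR+Y)\le Cm.$$

Suppose first that $\tau\le\sqrt\xi$. Then (15) and (18) give $\tau^2R^2\le C\xi\nu$. On $S$ we have $|t_i-x_i|\le2\tau+\tau\|U_i\|$, which is at most $1/4$ for all but $C\xi\nu$ indices. For such an index $|a_i'-x_i'|\le1/3$, so (13) holds at the new level. On $T$ we have $t_i\le\tau H_i+x_i$, so $\sum_Tt_i^2\le C\xi\nu$. Thus $\hat{\mathbf x}$ is admissible.

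For the rest of the proof, let $\tau>\sqrt\xi$. Then
$$X\le\xi\nu,\qquad \sum_{i\in T}x_i^2/\tau^2\le\xi^2\nu,\qquad R^2+Y+Z\le C\nu.$$

*Step 2: Combining the two subspaces.* Multiply (10a) by $\theta$ and substitute $\theta q_T=G'_T+V$. The right side is at most $4X+2\xi\sqrt\nu\,W$. Put $I=\langle U,\theta q_S\rangle+\langle H_T,V\rangle$. By (16) with $\vartheta=\theta$,
$$I+\theta Z+Y\le C\xi(\theta Z+W^2+\nu).$$
As $|I|\le RW$, it follows that $\theta Z\le C(W^2+\nu)$. This inequality, (8), (9) and (16) now give

$$I+\theta Z+Y\le C\xi(W^2+\nu), \tag{19}$$
$$R^2-2Y+\kappa(m-P)\le C\xi\nu, \tag{20}$$
$$W^2-2\theta Z-\kappa(m-P)\le C\xi(W^2+\nu). \tag{21}$$

Define $E_S=U+\theta q_S$ and $E_T=H_T+V$, so that $\|E\|^2=R^2+W^2+2I$. Adding (20), (21) and twice (19) gives $\|E\|^2\le C\xi(W^2+\nu)$. Since $W\le\|E\|+R$, we obtain

$$\|E\|^2\le C\xi\nu,\qquad W^2\le C\nu. \tag{22}$$

Next add (19) and (20). Since $R^2+I=\langle(U,H_T),E\rangle\ge-C\sqrt\xi\,\nu$, we get

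$$\theta Z+\kappa(m-P)\le Y+C\sqrt\xi\,\nu. \tag{23}$$

For an inactive $i\in T$, we have $H_i=x_i/\tau$. For an active $i\in T$,

$$H_i=G_i'-\theta w_i+E_i. \tag{24}$$

*Step 3: Upper bound on $\theta$.* Suppose that $\theta>5/4+\eta$. Then $\theta w_i\ge1+0.8\eta-2f_i$ on $T$. For active $i\in T$, (24) gives
$$H_i\le2f_i+|E_i|-\eta/2\le(2f_i+|E_i|)^2/(2\eta).$$
Hence $Y\le C\varepsilon\nu$. By (20), $R^2+(m-P)\le C\varepsilon\nu$, and therefore $\|q_S\|^2\le(R+\|E\|)^2\le C\varepsilon\nu$.

Regular indices with $\|U_i\|\le1/4$ satisfy $z_i\le2\|q_i\|$. Thus
$$\mu\le4\|q_S\|^2+\varepsilon\nu+16R^2\le C\varepsilon\nu.$$
We conclude that $\nu\le C\varepsilon\nu$, which is false for small $\varepsilon$. Therefore $\theta\le5/4+\eta$.

*Step 4: Upper bound on $\tau$.* Put $k=\theta/(1+4\theta/5)$, so that $k\le5/8+\eta$. In (17), substitute $U=E_S-\theta q_S$, use (16) with $\vartheta=1$, and bound $Y$ from below by (23). Dividing by $1+4\theta/5$ gives

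$$\sum_{i\in S}\big(q_i^\perp-k\|q_i\|^2\big)+c(m-P)\le C\sqrt\varepsilon\,\nu. \tag{25}$$

Call $i\in S$ *accurate* if $\|E_i\|\le\xi^{1/4}$. By (22), at most $C\sqrt\xi\,\nu$ indices are inaccurate. For an accurate index, in reduced form,
$$\hat u_i+\tau\theta q_i=(0,x_i)+\tau(G_i+E_i)=(\tau,x_i)+O(\tau\xi^{1/4}).$$
The vector $\hat u_i$ is a non-negative multiple of $q_i$. With $r_i=\sqrt{\tau^2+x_i^2}$, we deduce that

$$t_i+\tau\theta\|q_i\|=r_i+O(\tau\xi^{1/4}),\qquad q_i^\perp=\big(1+O(\xi^{1/4})\big)\frac\tau{r_i}\|q_i\|. \tag{26}$$

Suppose that $\tau>k+\eta$. Since $k+\eta<2/3$, every regular index satisfies
$$\frac\tau{r_i}\ge\frac{k+\eta}{\sqrt{4/9+x_i^2}}\ge(k+\eta)w_i.$$
If it is also accurate, then (26) gives $q_i^\perp-k\|q_i\|^2\ge\frac\eta2w_i\|q_i\|$.

For these indices we also have $\|q_i\|\ge w_i/2$. This is clear for an active block. For an inactive block, $H_i^\perp=0$, so $\theta q_i^\perp=G_i^\perp+E_i^\perp\ge1-2\xi^{1/4}$, and Step 3 gives $\|q_i\|\ge1/2$.

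Each regular accurate index therefore contributes at least $\eta z_i^2/16$ to (25). There are at most $2\varepsilon\nu$ other indices, each contributing at least $-1$. Thus (25) implies $c\nu\le C\sqrt\varepsilon\,\nu$, a contradiction. We have proved
$$\tau\le k+\eta\le0.627.$$

*Step 5: Admissibility at the new level.* Let $\tau'=\beta\tau\le0.7$, and let $i\in S$ be accurate. By (26), $a_i'\le x_i'+0.7+O(\xi^{1/4})\le x_i'+1$. Also, since $\|q_i\|\le1$,
$$1+a_i'\ \ge\ \sqrt{x_i'^2+4/9}+1-\theta\tau'-(2/3-\tau')_+-O(\xi^{1/4}).$$
Here $\theta\tau'+(2/3-\tau')_+\le\max\{1,\theta\}\max\{\tau',2/3\}<0.9$. So every accurate index is regular at the new level. At most $C\sqrt\xi\,\nu\le\varepsilon\nu'$ indices remain.

For an active $i\in T$, put $u=4\theta/5$. By (24),
$$t_i\le\tau(1+\xi-u)+\tau\theta f_i+|E_i|+x_i.$$
We have $k=\frac54u/(1+u)$ and $\max_{u\ge0}u(1-u)/(1+u)=3-2\sqrt2$. Hence
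$$\tau(1+\xi-u)\le\tfrac54(3-2\sqrt2)+\eta+\xi<0.22.$$
Since $0.22\beta<1/4$, it follows that $(a_i'-1/4)_+\le\beta(\tau\theta f_i+|E_i|+x_i)$. This also holds trivially for inactive $i\in T$. Finally, $\frac{16}{25}\beta\tau\theta<0.6$, so
$$\Big(\sum_{i\in T}(a_i'-1/4)_+^2\Big)^{1/2}\le0.6\sqrt{\varepsilon\nu}+C\sqrt{\xi\nu}\le0.9\sqrt{\varepsilon\nu}\le\sqrt{\varepsilon\nu'}.$$
This is (14) at the new level. ∎

When $M$ is very close to $K$, the quantity $\nu$ eventually falls below $\mu_0$. We then replace admissibility by the condition

$$\max_{i\in T}a_i\le1,\qquad\sum_{i\in S}z_i^2(a_i-x_i)^2\le1/4. \tag{27}$$

An estimate that is admissible at a level with $\nu<\mu_0$ satisfies (27). Indeed, $\varepsilon\nu<1$, so all indices of $S$ are regular, and (14) bounds the remaining blocks.

*Lemma 4:* Suppose that $x_i=0$ on $T$, that $\nu<\mu_0$, and that (27) holds. Then
$$\max_{i\in T}t_i\le1/2,\qquad \sum_{i\in S}z_i^2(t_i-x_i)^2\le1/16.$$
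In particular, $\hat{\mathbf x}$ satisfies (27) at every level $1/\beta$ with $1\le\beta\le10/9$.

*Proof:* We may assume $\mathbf h\ne\mathbf 0$. Here $\Lambda\le2$ and $\mu<\mu_0$. By (27), $w_i\ge1/2$ on $T$ and $\frac23z_i\le w_i\le2z_i$ on $S$. Also,
$$\|w_S-z\|_1\le2\sum_{i\in S}z_i^2|a_i-x_i|\le\sqrt\mu.$$
Use (12) where $\|U_i\|\le1/4$, and the bound $w_i-q_i^\parallel\le2w_i\le8w_i\|U_i\|$ elsewhere. This gives
$$\|q^\parallel-z\|_1\le\sqrt\mu+2Z+16\sqrt\mu\,\|U\|.$$
Apply (11) with $\vartheta=1$ and $\zeta=z$, and substitute into (10b). The result is $Y+Z\le C\sqrt\mu(\|U\|+\xi)$. Since (8) gives $\|U\|^2\le3Y+4\xi$, and $\xi\le\mu_0$, we obtain
$$\|U\|\le C\sqrt{\mu_0},\qquad Y+Z\le C\sqrt{\mu\mu_0}.$$

For small $\mu_0$, all indices of $S$ satisfy $\|U_i\|\le1/4$. Then $\|H_i\|\le2$ and $t_i\le x_i+2\tau\le(1+2\tau\sqrt\mu)/z_i$. Hence
$$Z=\sum_{i\in S}\frac{w_i\tau H_i^\perp}{t_i}\ge\frac49\cdot\frac{\tau\mu}{1+2\tau\sqrt\mu}.$$
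Comparing the two bounds on $Z$ gives $\tau\sqrt\mu\le C\sqrt{\mu_0}$, again for small $\mu_0$. It follows that
$$\sum_{i\in T}t_i=\tau Y\le C\mu_0,\qquad\sum_{i\in S}z_i^2(t_i-x_i)^2\le4\tau^2\mu\le C\mu_0.$$
We fix $\mu_0$ so that both are at most $1/16$. Changing the level multiplies norms by $\beta$ and does not increase $z_i$, which proves the last assertion. ∎

### D. Exact Recovery of Ideally Block Sparse Signals

*Theorem 3:* Assume (2). Fix a signal with exactly $P\ge1$ non-zero blocks, and let $x_{\min}$ be the smallest of their norms. With probability at least $1-Ce^{-c(M-K+d)}$, every run of (1) that satisfies (5) and $\rho_j\to0$ has $\hat{\mathbf x}^{(j)}=\bar{\mathbf x}$ for all sufficiently large $j$.

Moreover, let $p\in(0,1)$ and $\rho_j=0.9^{j-1}\rho_1$. Outside a further event of probability $2p$, recovery is exact for all
$$j\ge C\log\frac{N\rho_1}{p\,x_{\min}}.$$

*Proof:* Let $S$ be the block support, and work on $\mathcal E$. By (5), the zero vector is admissible at level $\rho_1$. By induction, Lemma 3 applies as long as $\nu(\rho_j)\ge\mu_0$, and Lemma 4 applies at all later iterations.

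Once $\rho_j\le x_{\min}/(4\sqrt m)$, either lemma gives, in the original units,
$$\|\hat{\mathbf u}^{(j)}_i\|\ge x_{\min}/2\ \ (i\in S),\qquad\|\hat{\mathbf u}^{(j)}_i\|\le\sqrt m\,\rho_j\ \ (i\in T).$$
The weights in iteration $j+1$ are then at most $2/x_{\min}$ on $S$, and at least $1/(2\sqrt m\rho_j)$ on $T$.

Almost surely $\mathbf A_S$ is injective. Let $\Theta=\|\mathbf A_S^\dagger\|\,\|\mathbf A\|\ge1$. Every non-zero $\mathbf h\in\mathcal N(\mathbf A)$ has $\mathbf h_T\ne\mathbf 0$ and
$$\|\mathbf h_S\|_{2,1}\le\sqrt P\,\Theta\,\|\mathbf h_T\|_{2,1}.$$
If $\rho_j<x_{\min}/(4m\Theta)$, the weighted norm of $\mathbf h_S$ is therefore strictly smaller than that of $\mathbf h_T$. By the triangle inequality, $\bar{\mathbf x}$ is the unique minimizer in iteration $j+1$.

To bound $\Theta$, rescale $\mathbf A$ to have standard Gaussian entries. Markov's inequality for the Frobenius norm gives $\|\mathbf A\|\le N/\sqrt p$, except with probability $p$. The distance from a column of $\mathbf A_S$ to the span of the others has the law of $\chi_{M-K+1}$. All $K$ distances thus exceed $p/K$, except with probability $p$. Their inverse squares sum to $\|\mathbf A_S^\dagger\|_F^2$. Hence $\Theta\le N^{5/2}p^{-3/2}$, and the iteration count follows. ∎

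We note two special cases.

*1) Fixed block length:* For $d\ge d_0$ and $L\to\infty$, the rate $M/N=K/N+e^{-c_0d}$ suffices with probability tending to one. This proves the approach to the Wu–Verdú limit observed in [1], for schedules satisfying (5) with $\rho_j\to0$.

*2) Logarithmic block length:* If $d\ge\max\{d_0,c_0^{-1}\log L\}$, then (2) allows $M=K$, whatever the amplitudes. No decoder can use fewer measurements. If $M<K$ and the non-zero entries are Gaussian, their conditional law given $(\mathbf A,\mathbf y)$ has no atoms.

### E. Error Bound for Approximately Block Sparse Signals

Let $c_1=\xi^3$.

*Theorem 4:* Assume (2), and fix $S$ and the blocks $\bar{\mathbf u}_i$, $i\in S$. With probability at least $1-Ce^{-c(M-K+d)}$, the following holds for all choices of the other blocks and all runs of (1) satisfying (5). If $\rho=\rho_j$ satisfies

$$\nu(\rho)\ge1,\qquad\sum_{i\in T}\Big(\frac{x_i}\rho+\frac{x_i^2}{\rho^2}\Big)\le c_1\nu(\rho), \tag{28}$$

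then
$$\|\hat{\mathbf x}^{(j)}-\bar{\mathbf x}\|\le\rho_j\sqrt m,\qquad\|\hat{\mathbf x}^{(j)}-\bar{\mathbf x}\|_{2,1}\le C\rho_jm.$$

*Proof:* The event $\mathcal E$ does not depend on the blocks in $T$. By monotonicity, (28) holds at each of $\rho_1,\dots,\rho_j$. The zero vector is admissible at level $\rho_1$, so Lemma 3 applies successively to the first $j$ iterations. ∎

Theorem 4 has content even at $M=K$. Suppose that $x_i=x$ on $S$ and $2x/\sqrt P\le\rho\le x$. Then $\nu(\rho)\ge P\rho^2/(4x^2)\ge1$. A tail with blocks of norm at most $\rho$ may thus have total size $\delta=cP\rho^3/x^2$. The relative ℓ₂/ℓ₁ error is then at most $C(\delta/(Px))^{1/3}$.

The next result has the form of Theorem 1, but uses the weights that the algorithm computes and does not assume (4). Absorbing noise into the signal is an idea of Wojtaszczyk [18].

*Corollary 1:* Let $d\ge d_0$, $M<N$ and $M-K\ge\max\{d,2Ne^{-c_0d}\}$. Fix an approximately $P$-block sparse signal with parameter $\delta$. Let $\mathbf y=\mathbf A\bar{\mathbf x}+\mathbf e$, where $\|\mathbf e\|\le\alpha$ and $\mathbf e$ may depend on $\mathbf A$. Assume $\delta+\alpha>0$, and assume $M\le N/3$ if $\alpha>0$. For a sufficiently large absolute constant $C_1$, put
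$$\rho_*=C_1\frac{\delta+\alpha\sqrt m}{m-P},\qquad\rho_j=\max\{\rho_*,\,0.9^{j-1}\rho_1\},$$
where $\rho_1\ge\max\{\rho_*,2\max_ix_i\}$. With probability at least $1-Ce^{-c(M-K)}$, every iterate of (1) with $\rho_j=\rho_*$ satisfies
$$\|\hat{\mathbf x}^{(j)}-\bar{\mathbf x}\|_{2,1}+\sqrt m\,\|\hat{\mathbf x}^{(j)}-\bar{\mathbf x}\|\le C\,\frac M{M-K}\,\big(\delta+\alpha\sqrt m\big).$$

*Proof:* Let $S$ contain the $P'=P+\lfloor(m-P)/2\rfloor$ largest blocks. Condition (2) holds with $P'$ in place of $P$, and the corresponding $\nu$ satisfies
$$\nu\ge m-P'\ge\max\{1,(m-P)/2\}.$$
For $i\in T$, we have $x_i\le\delta/(P'-P+1)\le\rho_*$.

If $\alpha=0$, put $\mathbf v=\mathbf 0$. Otherwise $\mathbf A_T$ has at least $2N/3$ columns, so its least singular value is at least $c\sqrt{L/m}$, except with probability $e^{-cN}$. Let $\mathbf v$ be supported on $T$, with $\mathbf v_T=\mathbf A_T^\dagger\mathbf e$. Then
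$$\mathbf y=\mathbf A(\bar{\mathbf x}+\mathbf v),\qquad\|\mathbf v\|\le C\alpha\sqrt{m/L},\qquad\|\mathbf v\|_{2,1}\le C\alpha\sqrt m.$$
Since $m-P\le L$, the sum in (28) for $\bar{\mathbf x}+\mathbf v$ at level $\rho_*$ is at most $C(m-P)/C_1$. Thus (28) holds for large $C_1$. Apply Theorem 4 to $\bar{\mathbf x}+\mathbf v$, and add the norms of $\mathbf v$. ∎

### F. A Matching Lower Bound for All Decoders

We now show that Theorem 4 has the correct order at each profile of block norms, even for a decoder that is told $S$ and the profile.

*Theorem 5:* Let $d\ge C\log L$ and $K\le M\le N/7$. Fix $b_1,\dots,b_P\ge0$ and $\rho>0$ such that
$$\nu:=m-P+\sum_{i=1}^P\frac{\rho^2}{(\rho+b_i)^2}\ge4.$$
For every measurable decoder $\mathcal D$, there is a signal $\bar{\mathbf x}$ that satisfies (28) and $b_i/2\le x_i\le2b_i$ for $i\in S$, such that
$$\|\mathcal D(\mathbf A,\mathbf A\bar{\mathbf x})-\bar{\mathbf x}\|\ge c\rho\sqrt m,\qquad\|\mathcal D(\mathbf A,\mathbf A\bar{\mathbf x})-\bar{\mathbf x}\|_{2,1}\ge c\rho m$$
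with probability at least $1-Ce^{-cd}$.

*Proof:* We use the standard device of comparing two independent samples from a posterior distribution. Let $\mu=\nu-(m-P)$ and $S_1=\{i\in S:b_i\ge\rho\}$. Then $|S_1|\ge P-4\mu$. Choose $T_1\subseteq T$ of size $n=\lceil5\nu\rceil$. This is possible because $n\le6\nu\le6m\le L-P$.

Put $\sigma_i=b_i$ on $S_1$, and $\sigma_i=\sigma:=c_1\rho/96$ on $T_1$. Draw the blocks in $S_1\cup T_1$ independently from $N(\mathbf 0,\sigma_i^2\mathbf I_d/d)$. Fix each block in $S\setminus S_1$ to be a vector of norm $b_i$, and set all remaining blocks to zero.

Except with probability $Ce^{-cd}$, every random block has norm in $[\sigma_i/2,2\sigma_i]$. The signal then meets the requirements of the theorem. Indeed, its own value of $\nu(\rho)$ is at least $\nu/4\ge1$, and the sum in (28) is at most $4n\sigma/\rho\le c_1\nu/4$.

Given $(\mathbf A,\mathbf y)$, draw two independent signals from the posterior, and let $\mathbf h\in\mathcal N(\mathbf A)$ be their difference. The vector $(\mathbf h_i/\sigma_i)_{i\in S_1\cup T_1}$ is centered Gaussian. Its covariance is $2/d$ times an orthogonal projection of rank at least
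$$d(|S_1|+n)-M\ge d\nu.$$
Hence $\sum_{i\in S_1\cup T_1}\|\mathbf h_i\|^2/\sigma_i^2\ge\nu$, except with probability $e^{-cd}$.

Condition (2) holds, so we may apply Lemma 2(a), with any fixed directions $\mathbf s_i$. Since $Y\le\sqrt nR$ and $\Lambda\le2\nu$, (8) gives $R^2\le C\nu$. On $S_1$, we have $\|H_i\|^2\le8+2\|U_i\|^2$ and $1/b_i\le2/(\rho+b_i)$. Therefore
$$\nu\le\sum_{i\in S_1\cup T_1}\frac{\|\mathbf h_i\|^2}{\sigma_i^2}\le\frac{C\tau^2}{\sigma^2}(\mu+R^2)\le\frac{C\tau^2\nu}{\sigma^2}.$$
Thus $\tau\ge c\rho$, that is, $\|\mathbf h\|\ge c\rho\sqrt m$.

Next, $\|H_i\|^2\le4\|H_i\|+\|U_i\|^2$ on $S$, and $\Lambda\le m$. By (8),
$$m=\|H\|^2\le4\sum_{i\in S}\|H_i\|+3Y+2\xi m.$$
It follows that $\|\mathbf h\|_{2,1}\ge\tau m/5\ge c\rho m$.

For either norm, let $\pi(\mathbf A,\mathbf y)$ be the posterior probability that the decoder's error is less than half of the corresponding lower bound on $\mathbf h$. The decoder can be this close to both samples only if that lower bound fails. Hence $(\mathbb E\pi)^2\le\mathbb E\pi^2\le Ce^{-cd}$. Add these estimates for the two norms, and average over the signals that meet the requirements. At least one such signal has the stated property. ∎

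Let $b_i\to\infty$ in Theorem 5, with $M-K\ge4d$. The tail then has size at most $C\rho(m-P)$, while the error is at least $c\rho m$. Under the hypotheses of Theorem 5, the factor $M/(M-K)$ multiplying $\delta$ in Corollary 1 is therefore optimal up to a constant.

## V. Conclusion

We analyzed IR$^{(1)}$-ℓ₂/ℓ₁ with the weights that it actually computes. For a fixed signal, a Gaussian matrix, sufficiently long blocks and a gradually vanishing regularization parameter, the algorithm is exact with an overhead of $Ne^{-c_0d}$ measurements. For logarithmically long blocks, it needs no overhead. In the latter regime, and for $M\le N/7$, its error on approximately block sparse signals satisfying (28) matches the minimax error for the given profile up to a constant.

We have not optimized the constants, and the results do not certify the block lengths simulated in [1]. The schedule (5) also differs from the rule used there, which divides $\rho$ by ten when progress slows. That rule and the truncated algorithm IR$^{(2)}$-ℓ₂/ℓ₁ are not covered by our analysis.
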